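\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\H}{\mathbf H}
\newcommand{\I}{\mathbf I}
\newcommand{\dH}{\mathbf h}
\newcommand{\E}{\mathbb E}
\newcommand{\ing}{\mathsf{ing}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}{Construction}

\title{On the Stability Exponents of the Ingleton Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ingleton inequality can fail for entropies, but only slightly when suitable
conditional mutual informations are small. Matveev and Romashchenko singled out six such
quantities. We ask how large the violation can be when the total entropy is at most $1$
and a given subset of the six is at most $\eps$. The exponent of $\eps$ is determined for
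54 of the 64 subsets; the other ten form three symmetry classes. Two new infinite families
of four-variable entropy inequalities, obtained from binary trees of copies, give the almost
linear bound $\eps^{1-o(1)}$ for six subsets for which the earlier estimates give only
$\sqrt\eps$. A Gaussian example shows that the square root bound in Theorem~A of Matveev and
Romashchenko is optimal up to a factor of order $\sqrt{\log(1/\eps)}$, which settles the
exponent in their open problem. A random matrix example gives a violation of order
$\eps^{2/3}/\log(1/\eps)$ for a three-element subset. Apart from one symmetry class, these
results identify all subsets for which the error is almost linear.
\end{abstract}

\section{Introduction}\label{sec:intro}

Ingleton's inequality \cite{ingleton} holds for the ranks of four subspaces, but not for the
entropies of four random variables. The closure of the four-variable entropy region is known
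wherever all instances of this inequality hold. What remains to be understood is how far the
Ingleton expression
\[
  \ing=-\I(x,y)+\I(x,y|a)+\I(x,y|b)+\I(a,b)
\]
can go below zero. Matveev and Romashchenko \cite{MR} proposed a local form of this question:
how large can the violation be when some of the six quantities
\begin{equation}\label{eq:six}
\begin{array}{lll}
  p=\I(x,y|a), & r=\I(y,a|x), & s=\I(x,a|y),\\[2pt]
  p'=\I(x,y|b), & r'=\I(y,b|x), & s'=\I(x,b|y)
\end{array}
\end{equation}
are small? Each choice of quantities defines a flat face, and the answer describes how the
curved part of the boundary approaches that face.

Let the total entropy be at most $1$, let ``small'' mean at most $\eps$, and write
$\ell=\log(1/\eps)$. Three kinds of upper bounds were known. The Zhang--Yeung inequality
\cite{ZY} bounds the violation by $3\eps$ when $p,r,s$ are all small. The infinite sequences
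of Mat\'u\v s \cite{Matus} give $O(\sqrt\eps)$ when two of these three are small. The
exponential family of Dougherty, Freiling and Zeger \cite{DFZ} gives $O(\eps\ell)$ when
$r,s,r',s'$ are small. The last two estimates were derived in \cite{MR} from a lemma on
tropical probability spaces. Csirmaz \cite{Cs} reproved them with explicit constants, using
almost entropic points only.

Less was known in the opposite direction. Distributions of Kaced and Romashchenko \cite{KR}
show that $\sqrt\eps$ is the right order for the pair $p,r$. For the pair $r,s$ they give only
$\eps^{2/3}$, and closing this gap is posed as an open problem in \cite[Remark 3]{MR}.
Takahashi recently showed that the error for $r,s,r',s'$ is not linear, and hence that the
closure of the entropy region is not semialgebraic; see the account in \cite{CsRS}.

This paper considers all subsets of (\ref{eq:six}). With the normalization above, the
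contributions are the following.
\begin{itemize}
\item We prove two new infinite families of entropy inequalities. The first bounds the
violation by $\eps\exp(O(\sqrt{\ell\log\ell}))$ when $r,s,p',r'$ are small. The second bounds
it by $O(\eps\ell^2)$ when $p,r,p',r'$ are small.
\item The violation can be of order $\sqrt{\eps/\ell}$ when $r,s$ are small, even if $p'=0$.
Thus the exponent in the open problem of \cite{MR} is $1/2$. The same order is attained when
$p,r,p',s'$ are small, so four conditions do not always improve on the square root.
\item The violation can be of order $\eps^{2/3}/\ell$ when $p,r,r'$ are small. Consequently
none of the four hypotheses of the second bound can be dropped.
\item Together with earlier results, these determine the exponent of $\eps$ for 54 of the
64 subsets. Except for the symmetric images of $\{r,s,r'\}$, they give the complete list of
subsets with almost linear error.
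\end{itemize}
The classification is not complete. The exponent remains open for $\{r,s,r'\}$,
$\{p,r,r'\}$, $\{r,r'\}$ and their symmetric images, and the new upper and lower bounds match
only up to factors $\eps^{o(1)}$.

Section \ref{sec:defs} fixes the notation and quotes the known inequalities. Section
\ref{sec:tree} builds the tree of copies behind the first family. Section \ref{sec:ex}
describes the distributions that give the lower bounds. The new inequalities and the
classification are proved in Section \ref{sec:stab}, and Section \ref{sec:conc} lists the
remaining questions.

\section{Notation}\label{sec:defs}

Random variables take finitely many values, except in Section \ref{sec:ex}. Juxtaposition
denotes tuples, and $u\sim v$ means that $u$ and $v$ have the same distribution. Entropy and
conditional mutual information are written $\H(u)$ and $\I(u,v|w)$; logarithms are natural.
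The \emph{entropy profile} of $xyab$ lists the entropies of its 15 marginals. Limits of entropy
profiles are \emph{almost entropic}, or \emph{aent}. They form a closed convex cone, on which
every linear entropy inequality remains valid. Expanding into entropies gives
\begin{equation}\label{eq:masks}
  \ing=\I(a,b)-\I(x,y)+p+p'=\I(a,b)-\I(x,a)+s+p'=\I(a,b)-\I(y,b)+p+r'.
\end{equation}

\subsection{The modulus of stability}

Subsets of (\ref{eq:six}) are written as words, such as $rsp'$. For a subset $Z$, let
$\Phi_Z(\eps)$ be the maximum of $-\ing$ over the aent points for which $\H(xyab)\le1$ and
every member of $Z$ is at most $\eps$. The function $\Phi_Z$ is non-decreasing, and enlarging
$Z$ cannot increase it. We say that $Z$ has \emph{exponent} $\kappa$ if
$\Phi_Z(\eps)=\eps^{\kappa+o(1)}$ as $\eps\to0$; exponent $1$ is called \emph{almost linear}.
The notation $f\gtrsim g$ means that $f\ge cg$ for a constant $c>0$ and all sufficiently small
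$\eps$.

Swapping $a$ and $b$ exchanges the primed and unprimed quantities. Swapping $x$ and $y$
exchanges $r$ with $s$, and $r'$ with $s'$. Neither swap changes $\ing$, so symmetric subsets
have the same modulus.

The following are entropy inequalities for every integer $k\ge1$ and every ordering
$q_1,q_2,q_3$ of $p,r,s$:
\begin{align}
  \ing+p+r+s&\ge0, \label{eq:ZY}\\
  \ing+\tfrac1k\,q_1+\tfrac{k+1}2\,(q_2+q_3)&\ge0, \label{eq:Matus}\\
  (2^k-1)\,\ing+p+k2^{k-1}(r+s+r'+s')&\ge0. \label{eq:DFZ}
\end{align}
They are due to \cite{ZY}, \cite{Matus} and \cite[Theorem 10]{DFZ}, respectively; the last one
is quoted in a slightly weakened form. See also \cite[Remark 4]{MR}.

\subsection{Copy Lemma}

We use the Copy Lemma \cite{ZY,DFZ} in the following form. Let $w$ be a tuple of existing
variables, and take any distribution of $wt$ with the correct $w$-marginal. Then $t$ can be
added so that it is independent of all existing variables given $w$. We say that $t$ is
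\emph{glued along} $w$. If $wt\sim wy$, then $t$ is a \emph{copy of $y$ over $w$}. Suppose
several variables $t_i$ are glued along tuples $w_i$, all contained in a tuple $U$ of existing
variables. Then for disjoint index sets $J$ and $K$,
\begin{equation}\label{eq:glue}
   \H(t_J\,|\,Ut_K)=\sum_{i\in J}\H(t_i|w_i).
\end{equation}

\begin{lemma}\label{lem:ci}
Suppose $z_1,\dots,z_n$ are conditionally independent given $wy$. Then
$\I(y,z_j|wz_J)\le\I(y,z_j|w)$ whenever $j\notin J$. Consequently,
$\I(y,z_1\dots z_n|w)\le\sum_j\I(y,z_j|w)$.
\end{lemma}
\begin{proof}
We have $\I(y,z_j|wz_J)=\H(z_j|wz_J)-\H(z_j|wy)\le\H(z_j|w)-\H(z_j|wy)$. The second statement
follows from the chain rule.
\end{proof}

Binary words are denoted by $\sigma,\tau,\omega$. We write $\sigma\preceq\omega$ if $\sigma$ is
a prefix of $\omega$, and $\sigma\prec\omega$ if it is a proper prefix.

\section{The construction}\label{sec:tree}

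The almost linear bound in \cite{MR,Cs} is proved by repeatedly conditioning on copies of $a$
or $b$. Such a step costs $r+s$ or $r'+s'$, so it is not available for $b$ when $s'$ is large.
We copy $y$ instead. One may picture $x$ as a set, $y$ as a random point of it, and $a$ and $b$
as two subsets containing $y$. These subsets are large when $r$ and $r'$ are small. A copy of
$y$ over several of them is a random point of their intersection.

Fix the distribution of $xyab$. A \emph{context} is an extension of this distribution by a
finite sequence $T$ of variables, each marked \emph{left} or \emph{right}, such that
\[
   xat\sim xay\ \text{ if $t$ is left},\qquad xbt\sim xby\ \text{ if $t$ is right}.
\]
In both cases $\H(t|x)=\H(y|x)$. Writing $|T|$ for the length of the sequence, define
\[
  \gamma(T)=\max\{\I(y,a|xT),\ \I(y,b|xT)\},\qquad
  \Delta(T)=|T|\cdot\H(y|x)-\H(T|xyab).
\]
The empty context has $\gamma\le r+r'$ and $\Delta=0$.

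\begin{claim}\label{claim:ctx}
Let $T$ be a context, and let $R$ be the tuple of its right members. Then
\begin{itemize}
\item[a)] $\I(T,yab|x)\le\Delta(T)$;
\item[b)] $\H(a|t)-\H(a|xT)\le s+\Delta(T)$ for every left member $t$;
\item[c)] $\H(a|R)\ge\H(a)-\I(a,b)-|R|\,p'-\Delta(T)$.
\end{itemize}
\end{claim}
\begin{proof}
Point a) follows from $\H(T|x)\le|T|\cdot\H(y|x)$. For b), note that
$\H(a|t)=\H(a|y)\le\H(a|x)+s$, while $\H(a|xT)\ge\H(a|x)-\Delta(T)$ by a). For c), we have
\begin{align*}
  \H(R|b)&\le|R|\cdot\H(y|b)\le|R|\,\big(\H(y|x)+p'\big),\\
  \H(R|xyab)&\ge\H(T|xyab)-(|T|-|R|)\cdot\H(y|x)=|R|\cdot\H(y|x)-\Delta(T).
\end{align*}
Therefore $\I(a,R|b)\le|R|\,p'+\Delta(T)$. Now use $\I(a,R)\le\I(a,b)+\I(a,R|b)$.
\end{proof}

The next lemma splits one context into $2^d$ contexts. The factor $2^{d+1}$ appears only in the
bound on $\Delta$, and $\Delta$ does not enter the bound on $\gamma$. This is what makes the
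iteration efficient. The proof starts from many conditionally independent copies of $ab$, as in
the book extensions of \cite{book}. The resulting pattern of marks is that of a mistake tree
\cite{Littlestone}.

\begin{lemma}\label{lem:split}
Let $T$ be a context and $d\ge1$. One can add variables $t_\sigma$ to $xT$, one for each word of
length less than $d$, so that the following holds for every word $\omega$ of length $d$. Let
$T_\omega$ consist of $T$, with its marks, followed by the variables $t_\sigma$ with
$\sigma\prec\omega$. Mark $t_\sigma$ left if $\sigma0\preceq\omega$, and right if
$\sigma1\preceq\omega$. Then the distribution of $xT_\omega$ extends to a context in which
\begin{itemize}
\item[a)] $\gamma(T_\omega)\le(d+1)\,\gamma(T)$, and
\item[b)] $\Delta(T_\omega)\le(d+1)\,\Delta(T)+2^{d+1}\gamma(T)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $w=xT$. For every word $\omega$ of length $d$, let the pair $a_\omega b_\omega$ be a copy of
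$ab$ over $wy$. These $2^d$ pairs are conditionally independent given $wy$. Let $U$ consist of
$w$, $y$ and all the pairs. For $|\sigma|<d$, define
\[
   S_\sigma=\{a_\omega:\sigma0\preceq\omega\}\cup\{b_\omega:\sigma1\preceq\omega\},
\]
and add $t_\sigma$ as a copy of $y$ over $wS_\sigma$.

Fix $\omega$, and let $P$ be the tuple of the $d$ variables $t_\sigma$ with $\sigma\prec\omega$.
The required context is the distribution of $x,y,a_\omega,b_\omega,T,P$. The old marks are
valid because $wya_\omega b_\omega\sim wyab$. For $\sigma\prec\omega$, the set $S_\sigma$
contains exactly one member $z_\sigma$ of the pair $a_\omega b_\omega$, and
$xz_\sigma t_\sigma\sim xz_\sigma y$. Thus the new marks are valid as well. By (\ref{eq:glue}),
\begin{equation}\label{eq:path}
   \H(P|U)=\sum_{\sigma\prec\omega}\H(y|wS_\sigma).
\end{equation}

To prove a), let $O$ be the tuple of all pairs other than $a_\omega b_\omega$, and put
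$S_\sigma^-=S_\sigma\setminus\{z_\sigma\}$. The tuple $O$ contains $S_\sigma^-$, and it is
independent of $a_\omega b_\omega$ given $wy$. Hence
\begin{align*}
  \I(P,a_\omega b_\omega|wy)&\le\I(P,a_\omega b_\omega|wyO)=\H(P|wyO)-\H(P|U)\\
  &\le\sum_{\sigma\prec\omega}\big(\H(y|wS^-_\sigma)-\H(y|wS_\sigma)\big)
   =\sum_{\sigma\prec\omega}\I(y,z_\sigma|wS_\sigma^-)\le d\,\gamma(T).
\end{align*}
The last step is Lemma \ref{lem:ci}; it applies because the members of $S_\sigma$ come from
different pairs. For $z=a_\omega$ and for $z=b_\omega$ we now get
\[
  \I(y,z|wP)\le\I(y,z|w)+\I(P,z|wy)\le(d+1)\,\gamma(T).
\]

To prove b), observe that $\H(TP|xya_\omega b_\omega)\ge\H(T|xyab)+\H(P|U)$. By
(\ref{eq:path}),
\[
  \Delta(T_\omega)\le\Delta(T)+\sum_{\sigma\prec\omega}\big(\I(y,T|x)+\I(y,S_\sigma|w)\big).
\]
Here $\I(y,T|x)\le\Delta(T)$ by Claim \ref{claim:ctx}, and
$\I(y,S_\sigma|w)\le2^{d-|\sigma|}\gamma(T)$ by Lemma \ref{lem:ci}. Summing over the $d$
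prefixes gives b).
\end{proof}

\begin{construction}\label{con:tree}
Let $d,k\ge1$ and $h=dk$, and put
\[
  \Delta^*=k\,2^{d+1}(d+1)^{k-1}(r+r').
\]
One can add to $x$ variables $t_\sigma$ for $|\sigma|<h$, and then variables $a_\omega$ for
$|\omega|=h$, with the following properties. Let $T_\omega=(t_\sigma:\sigma\prec\omega)$, marked
as in Lemma \ref{lem:split}.
\begin{itemize}
\item[a)] For every $\omega$, the tuple $xT_\omega a_\omega$ is distributed as $xT_\omega a$ is
in some context with $\Delta(T_\omega)\le\Delta^*$.
\item[b)] Each $a_\omega$ is glued along $xT_\omega$.
\end{itemize}
\end{construction}
\begin{proof}
Start from the empty context and proceed in $k$ rounds. After $j$ rounds, the variables
$t_\sigma$ with $|\sigma|<dj$ have been added, and each word $\omega$ of length $dj$ has a
context $T_\omega$ with
\[
  \gamma(T_\omega)\le(d+1)^j(r+r'),\qquad
  \Delta(T_\omega)\le j\,2^{d+1}(d+1)^{j-1}(r+r').
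\]
In the next round, apply Lemma \ref{lem:split} to each of these contexts, and glue the tuple of
its new variables along $xT_\omega$. Points a) and b) of the lemma give the two bounds for
$j+1$. After the last round, glue $a_\omega$ along $xT_\omega$, using the distribution of
$xT_\omega a$ in the context of $\omega$.
\end{proof}

\section{Test distributions}\label{sec:ex}

Two of the examples are continuous. Gaussian variables were used to test conditional Ingleton
inequalities by Boege and Bouthat \cite{BB}, relying on Chan's transfer principle \cite{Chan}.
We need a version of that principle which controls the total entropy. It uses the
Ahlswede--K\"orner lemma in the following form, see \cite[Lemma 5]{Cs} and
\cite[Lemma 3]{MC}. If $w$ is one of the variables of an aent point, and the conditional entropy
of $w$ given the other variables is subtracted from the value of every set containing $w$, then
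the result is again aent. For standard facts on the mutual information of continuous variables
we refer to \cite{Gray}. Differential entropy is denoted by $\dH$.

\begin{lemma}\label{lem:transfer}
Suppose $x,y,a,b$ are random vectors, $0<M<\infty$, and
\[
   \I(y,xab)+\I(a,xyb)+\I(b,xya)\le M .
\]
Then there is an aent point with total entropy at most $M$ that has the same values of $\ing$,
of $\I(x,y)$, and of the quantities (\ref{eq:six}). In particular, if every member of $Z$ is at
most $\eta$, then $\Phi_Z(\eta/M)\ge-\ing/M$.
\end{lemma}
\begin{proof}
Quantize each variable along a refining sequence of finite partitions that generates the Borel
sets. Mutual informations between groups of variables increase to their continuous values. Each
expression in the statement is a linear combination of mutual informations that have $y$, $a$
or $b$ alone on one side. These are at most $M$, so the expressions converge.

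Apply the Ahlswede--K\"orner lemma to each of the four quantized variables in turn. This does
not change mutual informations between disjoint groups. The total entropy becomes
\[
  \H(yab)-\H(y|xab)-\H(a|xyb)-\H(b|xya)\le\I(y,xab)+\I(a,xyb)+\I(b,xya)\le M.
\]
The resulting aent points are bounded, and any limit point of them has the required properties.
\end{proof}

\begin{claim}\label{claim:gauss}
$\Phi_{rsp'}(\eps)\gtrsim\sqrt{\eps/\ell}$.
\end{claim}
\begin{proof}
Let $b,z_1,z_2,z_3$ be independent standard normal variables. For small $\delta>0$, put
\[
   x=b+\delta z_1,\qquad y=b+\delta z_2,\qquad a=z_1+z_2+z_3 .
\]
Then $\I(a,b)=0$ and $p'=0$. The difference $x-y$ is independent of the pair $(x+y,a)$, so
$\I(xy,a)=\I(x+y,a)$. Computing correlations gives
\[
  \I(x,a)=\I(y,a)=-\frac12\log\Big(1-\frac{\delta^2}{3+3\delta^2}\Big),\qquad
  \I(xy,a)=-\frac12\log\Big(1-\frac{\delta^2}{3+3\delta^2/2}\Big).
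\]
Hence $r=s=\delta^4/12+O(\delta^6)$, and (\ref{eq:masks}) gives
$\ing=-\delta^2/6+O(\delta^4)$. Furthermore,
\[
  \I(y,xab)=\tfrac12\log(2+2/\delta^2),\qquad \I(a,xyb)=\tfrac12\log3,\qquad
  \I(b,xya)=\tfrac12\log(1+6/\delta^2).
\]
Thus Lemma \ref{lem:transfer} applies with $M=3\log(1/\delta)$ and $\eta=\delta^4$. Choose
$\delta$ so that $\delta^4/M=\eps$. Then $M$ is of order $\ell$, and $\delta^2/M$ is of order
$\sqrt{\eps/\ell}$.
\end{proof}

Theorem A of \cite{MR} and Theorem 8 of \cite{Cs} measure the error relative to $\I(x,y)$,
rather than to the total entropy. In this example $\I(x,y)=\log(1/\delta)+O(1)$ has the same
order as $M$, so the lower bound holds with their normalization too.

The next two examples are, up to relabeling values, the classical max--min distribution of two
bits. It appears with other probabilities in Mat\'u\v s' proof of non-polyhedrality, see
\cite[Section 3]{CsRS}.

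\begin{claim}\label{claim:bits}
$\Phi_{prp's'}(\eps)\gtrsim\sqrt{\eps/\ell}$, and $\Phi_{prp'r'}(\eps)\gtrsim\eps\ell$.
\end{claim}
\begin{proof}
Let $a$ and $b$ be independent bits, each equal to $1$ with a small probability $\lambda$. In
both examples $x$ and $y$ are functions of $ab$, so the total entropy is at most
$M=3\lambda\log(1/\lambda)$. Also, fixing $a$ or $b$ will make one of $x$, $y$ constant. Thus
$p=p'=0$ and $\ing=-\I(x,y)$.

For the first bound, let $x$ and $y$ be the indicators of the events $a>b$ and $b>a$. The
indicators of two disjoint events with probabilities $\alpha$ and $\beta$ have mutual information
\[
  \int_0^\alpha\!\!\int_0^\beta\frac{du\,dv}{1-u-v}=(1+o(1))\,\alpha\beta
  \qquad(\alpha,\beta\to0).
\]
So $\I(x,y)=(1+o(1))\lambda^2$. Given $x=1$, both $y$ and $a$ are constant. Given $x=0$, they
indicate disjoint events with probabilities $(1+o(1))\lambda$ and $(1+o(1))\lambda^2$. Hence
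$r=(1+o(1))\lambda^3$, and $s'=r$ by symmetry. Divide by $M$, and choose $\lambda$ so that
$2\lambda^3/M=\eps$. Then $\lambda^2/M$ is of order $\sqrt{\eps/\ell}$.

For the second bound, let $x=\max(a,b)$ and $y=\min(a,b)$. The event $y=1$ has probability
$\lambda^2$, and it forces the event $x=1$, whose probability is at most $2\lambda$. Hence
$\I(x,y)\ge\lambda^2\log(1/(2\lambda))$. On the other hand,
\[
   r=r'=\H(a|x)-\H(a|xy)\le(2\lambda-\lambda^2)\log2-2\lambda(1-\lambda)\log 2
   =\lambda^2\log2 .
\]
Divide by $M$, and choose $\lambda$ so that $\lambda^2/M=\eps$.
\end{proof}

In the last example, $y$ and $b$ are weakly correlated. The variable $a$ contains the source of
this correlation, but it does not reveal the direction in which that source lies. Two known
ideas are combined here: nearly parallel slabs on a sphere, as in the Ruzsa--Szemer\'edi graphs
of \cite{Fischer}, and the difficulty of locating a weak spike in a random matrix \cite{BBP}.
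No result of these papers is needed.

\begin{claim}\label{claim:matrix}
$\Phi_{prr'}(\eps)\gtrsim\eps^{2/3}/\ell$.
\end{claim}
\begin{proof}
Let $n$ be large, and put $N=n^2$, $\theta=n^{-1/2}$ and $\varphi=\arcsin\theta$. Choose the
following objects independently:
\begin{itemize}
\item $N\times n$ matrices $x$ and $F$, and vectors $g,z_1,z_2\in\mathbb R^N$, all with
independent standard normal entries;
\item a uniformly random orthonormal pair $u,e\in\mathbb R^n$;
\item an angle $\psi$, uniform in $[0,1/n]$.
\end{itemize}
Matrix products are marked by a dot. Define
\begin{gather*}
  \tilde u=u\cos\psi+e\sin\psi,\qquad v=u\sin\varphi+e\cos\varphi,\qquad
  G=x+(g-x\cdot e)\cdot e^{\top},\\
  y=x\cdot\tilde u+z_1,\qquad b=x\cdot v+z_2,\qquad a=G+F/n .
\end{gather*}
Thus $G$ is obtained from $x$ by replacing its $e$-component with fresh noise. The matrix $G$
and the vector $x\cdot e$ have independent standard normal entries; they are independent of each
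other and of $(u,e,\psi)$. Moreover, $G\cdot u=x\cdot u$.

\emph{The small quantities.} We have $\langle\tilde u,e\rangle=\sin\psi$ and
$\langle\tilde u,v\rangle=\sin(\varphi+\psi)$. Both pairs of unit vectors have distributions
invariant under the orthogonal group. So the mutual information of either pair is the divergence
of the law of $\alpha=\arcsin\langle\cdot,\cdot\rangle$ from its law for two independent uniform
unit vectors. The latter law has density $c_n\cos^{n-2}\alpha$ with $c_n\ge1/\pi$. On
$[0,2/\sqrt n]$ this density is at least $\exp(-4)/\pi$, because
$\cos\alpha\ge\exp(-\alpha^2)$ on $[0,1]$. For both pairs, $\alpha$ is uniform on a subinterval
of $[0,2/\sqrt n]$ of length $1/n$. Therefore
\[
   \I(\tilde u,e)\le\log n+6,\qquad \I(\tilde u,v)\le\log n+6 .
\]
Given $x$, the variables $y$, $a$ and $b$ are obtained from $\tilde u$, $e$ and $v$,
respectively, using independent noise. Hence $r\le\I(\tilde u,e)$ and $r'\le\I(\tilde u,v)$.

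Next, $p\le\I(x,\tilde u|a)+\I(x,y|a\tilde u)$. The first term is at most
$\I(xgFe,\tilde u)=\I(e,\tilde u)$. For the second term, note that
\[
  y-a\cdot\tilde u=(x\cdot e-g)\sin\psi-F\cdot\tilde u/n+z_1
\]
has coordinates of variance at most $1+3/n^2$, while $\dH(y|xa\tilde u)=\dH(z_1)$. So this term
is at most $\frac N2\log(1+3/n^2)\le\frac32$. Altogether, $p$, $r$ and $r'$ are at most
$\log n+8$.

\emph{A lower bound on $\I(y,b)$.} Each of $y$ and $b$ is Gaussian, with covariance twice the
identity. Their cross-covariance is $c$ times the identity, where
$c=\E\sin(\varphi+\psi)\ge\theta$. The Gaussian distribution maximizes the joint entropy for
this covariance, so
\[
   \I(y,b)\ge-\frac N2\log(1-c^2/4)\ge\frac{N\theta^2}8=\frac n8 .
\]

\emph{An upper bound on $\I(a,b)$.} We can write $b=\theta\,G\cdot u+z$, where $z$ is independent
of $(G,u)$ and has independent normal coordinates of variance $2-\theta^2$. Put
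$\xi=G^{\top}\!\cdot b$. Since $u$ is independent of $G$, we have $\I(u,b|G)\ge\I(u,\xi)$.
Therefore
\begin{equation}\label{eq:hidden}
  \I(a,b)\le\I(G,b)=\I\big((G,u),b\big)-\I(u,b|G)
  \le\frac N2\log\frac2{2-\theta^2}-\I(u,\xi).
\end{equation}
The first term on the right is $n/4+O(1)$. To estimate the second, we use
$\E|G^\top\!\cdot G\cdot u|^2=N(N+n+1)$ to obtain
\[
  \E\langle u,\xi\rangle=\theta N=n^{3/2},\qquad
  \E|\xi|^2=\theta^2N(N+n+1)+(2-\theta^2)Nn=3n^3+n .
\]
A uniform unit vector $u_0\in\mathbb R^n$ satisfies
$\E\exp\langle u_0,w\rangle\le\exp(|w|^2/(2n))$ for every fixed $w$, as its even moments are at
most the corresponding Gaussian ones. Applying the variational formula for divergence to each
value of $\xi$ gives, for every $\lambda>0$,
\[
   \I(u,\xi)\ge\lambda\,\E\langle u,\xi\rangle-\frac{\lambda^2}{2n}\,\E|\xi|^2 .
\]
The best $\lambda$ yields $\I(u,\xi)\ge n^4/(6n^3+2n)=n/6-O(1)$. By (\ref{eq:hidden}),
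$\I(a,b)\le n/12+O(1)$.

\emph{Normalization.} The last form in (\ref{eq:masks}) now gives
\[
   \ing\le\frac n{12}-\frac n8+O(\log n)\le-\frac n{25}.
\]
Each of $y$, $b$ and $a$ is Gaussian and contains its own independent noise. Hence $\I(y,xab)$
and $\I(b,xya)$ are at most $\frac N2\log2$, and $\I(a,xyb)\le\frac{Nn}2\log(1+n^2)$. Lemma
\ref{lem:transfer} applies with $M=2n^3\log n$ and $\eta=2\log n$, and shows that
\[
   \Phi_{prr'}(n^{-3})\ge\frac1{50\,n^2\log n}.
\]
Take $n=\lceil\eps^{-1/3}\rceil$.
\end{proof}

\section{Stability of the Ingleton inequality}\label{sec:stab}

Both new families are proved by adding exponentially many variables, each of which carries
information about $x$ that the others do not. Their total information about $x$ cannot exceed
$\H(x)$. For the first family, these variables are the leaves of Construction \ref{con:tree}.

\begin{theorem}\label{thm:mixed}
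The following is an entropy inequality for all integers $d,k\ge1$:
\[
  \ing+2^{-dk}\,\H(x)+\frac{dk}2\,(s+p')+k^2\,2^{d+1}(d+1)^k\,(r+r')\ge0 .
\]
Consequently, $\Phi_{rsp'r'}(\eps)\le\eps\exp\big(O(\sqrt{\ell\log\ell})\big)$.
\end{theorem}
\begin{proof}
Take the variables of Construction \ref{con:tree}, with $h=dk$. Let $W$ consist of $x$ and all
variables $t_\sigma$. For a word $\sigma$ of length at most $h$, put
\[
   A_\sigma=(a_\omega:\sigma\preceq\omega),\qquad R_\sigma=(t_\tau:\tau1\preceq\sigma).
\]
If $|\sigma|<h$, then $R_{\sigma0}=R_\sigma$ and $R_{\sigma1}=R_\sigma t_\sigma$. Hence
\begin{align}
  \H(A_\sigma|R_\sigma)&\ge\H(A_{\sigma0}|R_\sigma)+\H(A_{\sigma1}|R_{\sigma1}A_{\sigma0})
  \nonumber\\
  &=\H(A_{\sigma0}|R_{\sigma0})+\H(A_{\sigma1}|R_{\sigma1})
    -\I(A_{\sigma0},A_{\sigma1}|R_{\sigma1}).\label{eq:rec}
\end{align}
The variable $t_\sigma$ is a left member of $T_\omega$ whenever $\sigma0\preceq\omega$. By
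(\ref{eq:glue}) and Claim \ref{claim:ctx}\,b),
\begin{align*}
  \I(A_{\sigma0},A_{\sigma1}|R_{\sigma1})
  &\le\H(A_{\sigma0}|t_\sigma)-\H(A_{\sigma0}|WA_{\sigma1})\\
  &\le\sum_{\omega:\,\sigma0\preceq\omega}\big(\H(a_\omega|t_\sigma)-\H(a_\omega|xT_\omega)\big)
  \le2^{h-|\sigma|-1}(s+\Delta^*).
\end{align*}
These errors add up to $2^{h-1}(s+\Delta^*)$ on each of the $h$ levels of the tree. Applying
(\ref{eq:rec}) at every internal node, we get
\[
   \H(A_\emptyset)\ge\sum_{|\omega|=h}\H(a_\omega|R_\omega)-h\,2^{h-1}(s+\Delta^*).
\]
For a leaf $\omega$, the tuple $R_\omega$ consists of the right members of $T_\omega$, and its
average length is $h/2$. So Claim \ref{claim:ctx}\,c) gives
\[
   \H(A_\emptyset)\ge2^h\Big(\H(a)-\I(a,b)-\frac h2(s+p')-\Big(\frac h2+1\Big)\Delta^*\Big).
\]
On the other hand, $\H(A_\emptyset|x)\le2^h\,\H(a|x)$. Subtracting, and using
$\I(x,A_\emptyset)\le\H(x)$, we obtain
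\[
   2^{-h}\,\H(x)\ge\I(x,a)-\I(a,b)-\frac h2(s+p')-\Big(\frac h2+1\Big)\Delta^*.
\]
By (\ref{eq:masks}), $\I(x,a)-\I(a,b)\ge-\ing$. Since $h/2+1\le k(d+1)$, the inequality follows.

For the last statement, take $d=\lceil\sqrt{\ell\log\ell}\,\rceil$ and
$k=\lceil2\ell/d\rceil$. Then $2^{-dk}\le\eps$, and the logarithms of the other two coefficients
are $O(\sqrt{\ell\log\ell})$.
\end{proof}

For the second family a single round of copies is enough. This time the copies of $y$ are the
leaves of the tree, and the pairs $ab$ separate them.

\begin{theorem}\label{thm:same}
The following is an entropy inequality for every integer $k\ge1$:
\[
  \ing+2^{-k}\,\H(x)+\frac k2\,(p+p')+k^2(r+r')\ge0 .
\]
Consequently, $\Phi_{prp'r'}(\eps)=O(\eps\ell^2)$.
\end{theorem}
\begin{proof}
Put $\rho=r+r'$. Let $a_1b_1,\dots,a_kb_k$ be copies of $ab$ over $xy$, and let $U$ consist of
$xy$ and these pairs. For a word $\omega$ of length $k$, let $S_\omega$ contain $a_i$ if the
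$i$-th letter of $\omega$ is $0$, and $b_i$ if it is $1$. Add $y_\omega$ as a copy of $y$ over
$xS_\omega$. Lemma \ref{lem:ci} gives
\[
   \H(y_\omega|xS_\omega)\ge\H(y|x)-k\rho .
\]

Write $Y_\sigma=(y_\omega:\sigma\preceq\omega)$, and let $|\sigma|=i-1<k$. Each of the $2^{k-i}$
members of $Y_{\sigma0}$ satisfies $\H(y_\omega|a_i)=\H(y|a)\le\H(y|x)+p$. By (\ref{eq:glue}),
\[
   \I(Y_{\sigma0},Y_{\sigma1}|a_i)\le\H(Y_{\sigma0}|a_i)-\H(Y_{\sigma0}|UY_{\sigma1})
   \le2^{k-i}(p+k\rho).
\]
In the same way,
\[
   \I(a_i,Y_{\sigma1}|b_i)\le\H(Y_{\sigma1}|b_i)-\H(Y_{\sigma1}|U)\le2^{k-i}(p'+k\rho).
\]
Therefore
\begin{align*}
  \I(Y_{\sigma0},Y_{\sigma1})&\le\I(a_i,b_i)+\I(a_i,Y_{\sigma1}|b_i)
     +\I(Y_{\sigma0},Y_{\sigma1}|a_i)\\
   &\le\I(a,b)+2^{k-i}(p+p'+2k\rho).
\end{align*}
There are $2^{i-1}$ words of length $i-1$, and fewer than $2^k$ internal nodes in all. Hence
\[
  \H(Y_\emptyset)=2^k\,\H(y)-\sum_{|\sigma|<k}\I(Y_{\sigma0},Y_{\sigma1})
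  \ge2^k\Big(\H(y)-\I(a,b)-\frac k2(p+p')-k^2\rho\Big).
\]
Subtract $\H(Y_\emptyset|x)\le2^k\,\H(y|x)$, and use $\I(x,Y_\emptyset)\le\H(x)$ and
$\I(x,y)-\I(a,b)\ge-\ing$. This proves the inequality. For the last statement, take
$k=\lceil2\ell\rceil$.
\end{proof}

We can now collect the estimates for all subsets.

\begin{theorem}\label{thm:table}
Up to symmetry, every subset $Z$ of (\ref{eq:six}) occurs in exactly one row of the following
table. For sufficiently small $\eps$, the modulus $\Phi_Z(\eps)$ lies between the two bounds in
that row, up to positive constant factors.
\[
\begin{array}{r|l|c|c|c|c}
 & \text{subset } Z & \text{number} & \text{lower bound} & \text{upper bound}
   & \text{exponent}\\ \hline
1 & Z\supseteq prs & 15 & \eps & \eps & 1\\
2 & rsr's' & 1 & \eps & \eps\ell & 1\\
3 & prp'r' & 2 & \eps\ell & \eps\ell^2 & 1\\
4 & rsp'r' & 4 & \eps & \eps\exp(O(\sqrt{\ell\log\ell})) & 1\\ \hline
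5 & rs,\ rsp' & 4 & \sqrt{\eps/\ell} & \sqrt\eps & 1/2\\
6 & pr,\ prp',\ prs',\ prp's' & 14 & \sqrt{\eps/\ell} & \sqrt\eps & 1/2\\ \hline
7 & \emptyset,\ p,\ r,\ pp',\ rp',\ rs' & 14 & 1 & 1 & 0\\ \hline
8 & prr' & 4 & \eps^{2/3}/\ell & \sqrt\eps & \text{open}\\
9 & rr' & 2 & \eps^{2/3}/\ell & 1 & \text{open}\\
10 & rsr' & 4 & \eps & \sqrt\eps & \text{open}
\end{array}
\]
The column ``number'' counts the subsets in the row, including symmetric images.
\end{theorem}
\begin{proof}
Call $prs$ and $p'r's'$ the two \emph{triples}. A subset that contains a triple is in row 1.
Otherwise, sort the subsets by the number of members they have in each triple. Up to symmetry,
the possibilities are
\begin{itemize}
\item two and two: $rsr's'$, $rsp'r'$, $prp'r'$, $prp's'$;
\item two and one: $rsp'$, $rsr'$, $prp'$, $prr'$, $prs'$;
\item two and none: $rs$, $pr$;
\item at most one in each: $\emptyset$, $p$, $r$, $pp'$, $rp'$, $rs'$, $rr'$.
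\end{itemize}

\emph{Upper bounds.} Row 1 follows from (\ref{eq:ZY}), and row 2 from (\ref{eq:DFZ}) with
$k=\lceil\log_2(1/\eps)\rceil$. Rows 3 and 4 are Theorems \ref{thm:same} and \ref{thm:mixed}. In
rows 5, 6, 8 and 10, the subset contains two of $p,r,s$, so (\ref{eq:Matus}) applies with
$k=\lceil\eps^{-1/2}\rceil$. In rows 7 and 9, use $-\ing\le\I(x,y)\le1$.

\emph{Lower bounds.} Scaling down any fixed point with $\ing<0$ shows that
$\Phi_Z(\eps)\gtrsim\eps$ for every $Z$. Row 5 follows from Claim \ref{claim:gauss}, rows 3 and
6 from Claim \ref{claim:bits}, and rows 8 and 9 from Claim \ref{claim:matrix}.

For row 7 we use the theorem of Studen\'y \cite{Studeny} and Boege \cite{Boege}. It lists, up to
symmetry, the ten minimal sets of conditional independence statements that imply $\ing\ge0$ for
all finite distributions. The only ones made up of quantities from (\ref{eq:six}) are $rs$, $pr$
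and $rr'$. No subset in row 7 contains a symmetric image of one of these. So for each of them
some distribution has $\ing<0$ while all members of $Z$ vanish, and thus $\Phi_Z(0)>0$.
\end{proof}

\begin{corollary}\label{cor:linear}
Suppose $Z$ is not a symmetric image of $rsr'$. Then $Z$ is almost linear if and only if one of
the following holds:
\begin{itemize}
\item[a)] $Z$ contains $prs$ or $p'r's'$;
\item[b)] $Z$ has exactly two members in each of $prs$ and $p'r's'$, and it contains $rr'$ or
$ss'$.
\end{itemize}
\end{corollary}
\begin{proof}
Conditions a) and b) describe rows 1--4 of Theorem \ref{thm:table}. In rows 5--9 we have
$\Phi_Z(\eps)\gtrsim\eps^{2/3}/\ell$.
\end{proof}

Row 3 also gives another proof of Takahashi's theorem, with a four-atom distribution as the
witness. If the aent cone were semialgebraic, then so would be $\Phi_{prp'r'}$. This function
would then be asymptotic to a constant times a power of $\eps$, and no such function lies
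between the two bounds in that row.

\section{Conclusion}\label{sec:conc}

We determined the stability exponent of the Ingleton inequality for 54 of the 64 faces defined
by the quantities (\ref{eq:six}). Almost linear stability is not special to the conditions
$rsr's'$. Of the nine ways to take two conditions from each triple, seven are almost linear, and
the other two have exponent $1/2$. The exponent is also $1/2$ for the pair $rs$, which was the
case left open in \cite{MR}.

Three symmetry classes remain. Deciding the class of $rsr'$ would complete Corollary
\ref{cor:linear}. It amounts to asking whether one of the four hypotheses of Theorem C in
\cite{MR} can be dropped while keeping an almost linear error. For $prr'$, the modulus lies
between $\eps^{2/3}/\ell$ and $\sqrt\eps$. If the random matrix example has the right exponent,
then this face has a rate different from all those in rows 1--7. For $rr'$, we do not decide
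whether the modulus tends to zero; the corresponding question for aent points is recorded as
open in \cite{Boege}.

The factors of lower order are also of interest. In row 5, either some distribution beats the
Gaussian example by an unbounded factor, or Mat\'u\v s' inequalities can be improved by an
unbounded factor on this face. In row 4, we do not know whether
$\exp(O(\sqrt{\ell\log\ell}))$ can be replaced by a power of $\ell$.

\end{document}
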